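# heDAG: Parallel Scheduling of Dependent Jobs With Speedup $k^p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a job on $k$ servers runs at rate $k^p$, where $0<p<1$. For independent jobs, mean flow time is minimized by heSRPT, which favors short jobs, and makespan is minimized by heLRPT, which favors long jobs. Once jobs can wait for one another, a single schedule needs both biases. This paper asks how well one can then do.

We consider jobs of known size, all present at time 0, with a common exponent $p$, continuously divisible servers, and arbitrary precedence constraints. We express the optimal weighted flow time as the minimum, over completion orders, of a concave flow problem. We then give a polynomial-time policy, heDAG, that is within a factor $\rho(p)+\varepsilon$ of optimal, where
$$\rho(p)=(1+p)(1-p)^{1-p}.$$
For example, $\rho(1/2)<1.061$. Any factor below $\rho(p)$, even for one value of $p$ and for unit sizes and weights, would beat the factor 2 for single-machine scheduling with precedence constraints. Hence $\rho(p)$ is the exact approximation threshold, assuming the Bansal–Khot variant of the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. We also attain $\rho(p)+\varepsilon$ for any monotone norm of the flow times, given an oracle for its values and subgradients.

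## 1 Introduction

Parallel jobs in a data center often use each other's output. Several training runs may wait for one preprocessing job, and one evaluation may wait for several training runs. The scheduler must then decide how many servers a job deserves on behalf of the jobs behind it.

For independent jobs with speedup $s(k)=k^p$, Berg, Vesilo and Harchol-Balter [3] solved the allocation problem exactly. Their policy heSRPT minimizes mean flow time, and their policy heLRPT minimizes makespan. A curious feature of heSRPT is that it treats identical jobs unequally, and thereby beats the equal split EQUI.

We ask how much of this solution survives when jobs depend on one another, and the answer turns on that feature. On many identical jobs, breaking the symmetry gains a factor $\rho(p)=(1+p)(1-p)^{1-p}$. Under arbitrary precedence constraints, this gain is all that an efficient scheduler has to give up. Under a standard complexity assumption, none of it can be recovered in the worst case.

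### Prior Work

The results of [3] have been extended to weights that favor small jobs [4] and to general concave speedup functions [14]. These papers treat independent jobs.

For dependent jobs with speedup $k^p$, the literature concerns makespan. Prasanna and Musicus [16] found that optimal allocations behave like a flow through the precedence graph; see also [9]. Makarychev and Panigrahi [15] obtained a $(1+\varepsilon)$-approximation by sharing the servers among ready jobs in fixed proportions. We use both ideas. For non-preemptive jobs with general monotone speedups, Jansen and Ohnesorge [12] showed that the approximation threshold for makespan is 2. We know of no earlier guarantee for weighted flow time with precedence constraints that exploits the speedup $k^p$.

The case $p=1$ is the single-machine problem $1|\mathrm{prec}|\sum w_jC_j$, which has several 2-approximations [6, 10]. The closest to our work is that of Jäger and Warode [11], building on [7], in which each waiting job passes its weight to an arbitrary ready predecessor. When $p<1$ the choice of predecessor matters, and we make it by solving a flow problem. Bansal and Khot [1] showed that beating 2 is NP-hard under a variant of the Unique Games Conjecture. Svensson [18] transferred single-machine hardness to makespan on identical machines, and our reduction follows his general strategy.

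### Our Model

There are $M$ jobs, all present at time 0. Job $j$ has a known size $x_j>0$ and a weight $w_j\ge0$, and some weight is positive. A partial order $\prec$ gives the precedence constraints. A job is *ready* if it is unfinished and all its predecessors are finished.

At time $t$, a policy $P$ gives each ready job a fraction $\theta_j(t)$ of the $N$ servers, with $\sum_j\theta_j(t)\le1$. We scale time so that $s(N)=1$. Job $j$ then runs at rate $\theta_j(t)^p$. Its flow time $T_j^P$ is the time at which it finishes. The *total flow time* is $T^P=\sum_jw_jT_j^P$, and its optimal value is $T^*$.

As in [3], a *completion order* $\sigma$ lists the jobs from last to first, with ties broken arbitrarily. For a vector $v$ and a set $S$ of jobs, $v(S)=\sum_{j\in S}v_j$. We write
$$c=\frac1{1-p},\qquad \rho=\rho(p)=\frac{1+p}{c^{1-p}},\qquad X=\sum_jx_j .$$

In statements about running time, $p\in(0,1)$ is a fixed rational and the input is rational. An *$\alpha$-approximation* runs in polynomial time and outputs a policy with $T^P\le\alpha T^*$, together with its completion order.

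### Why Dependencies Are Counter-intuitive

Take two independent jobs of equal weight. The optimal policy gives more servers to the shorter one. Now move all the weight to a tiny third job that waits for both. The objective becomes makespan, and the optimal policy gives more servers to the longer one. A general instance contains many overlapping copies of both situations, so no ranking by size can be right.

One might expect this conflict to be the main difficulty. In fact, the limit on approximation is set by identical jobs. On $M$ independent jobs of unit size and weight, EQUI has total flow time $M^{1+p}$, while heSRPT has total flow time
$$H_M=\sum_{k=1}^M\bigl(k^c-(k-1)^c\bigr)^{1-p}\sim\frac{M^{1+p}}{\rho}.\tag{1}$$
To collect this gain, heSRPT picks an order, and any order will do. With dependencies, the jobs to be favored must together release other jobs, and such sets can be hard to find.

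### Contributions

In the model above, we obtain the following.

- We give an exact formula for $T^*$ under arbitrary precedence constraints and weights (Theorem 1).
- We show that heDAG, which solves two concave flow problems, is a $(\rho+\varepsilon)$-approximation (Theorem 2).
- We show that a factor below $\rho$ would give a factor below 2 for $1|\mathrm{prec}|\sum w_jC_j$ (Theorem 3).
- We show that any randomized policy can be made deterministic while each job loses at most a factor $\rho+\varepsilon$. We attain the same factor for every monotone norm given by an oracle (Theorem 4).

## 2 A Warm-up: Routings and Makespan

We first describe how a waiting job lends priority to its predecessors.

A *demand* is a nonzero vector $\omega\ge0$ indexed by jobs. A job is *relevant* if it or one of its successors has positive demand. A *chain* is a nonempty set of jobs that is totally ordered by $\prec$, and it *ends* at its last job.

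A *routing* of $\omega$ gives each chain $\pi$ a mass $\mu_\pi\ge0$, so that the chains ending at $j$ have total mass $\omega_j$. The *load* of job $j$ is $f_j=\sum_{\pi\ni j}\mu_\pi$. Define
$$\Phi(\omega)=\max_{\text{routings of }\omega}\ \sum_jx_jf_j^{1-p},$$
and set $\Phi(0)=0$. The optimal loads are unique by strict concavity. From now on, $f$ denotes them.

Give each relevant job the *length* $d_j=x_jf_j^{-p}$. Let $L_j$ be the greatest total length of a chain ending at $j$, and let
$$\Omega(\tau)=\omega(\{j: L_j>\tau\}).$$
The next lemma is the usual equilibrium condition for traffic networks [2], with longest paths in place of shortest ones.

**Lemma 1.** *Every relevant job has $f_j>0$, and every chain of positive mass ending at $j$ has length $L_j$. Consequently,*
$$\Phi(\omega)=\sum_j\omega_jL_j=\int_0^\infty\Omega(\tau)\,d\tau.\tag{2}$$
*Moreover, if $\omega'_j=a_j\omega_j$ with all $a_j\ge0$, then*
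$$\Phi(\omega')\ge\sum_j a_j^{1-p}\,\omega_jL_j.\tag{3}$$

*Proof.* Suppose a relevant job has load zero. Mix in a fraction $\eta$ of a routing that gives it positive load. This gains order $\eta^{1-p}$ and loses $O(\eta)$, contradicting optimality.

The derivative of the objective in $\mu_\pi$ is therefore $(1-p)\sum_{i\in\pi}d_i$, so only longest chains carry mass. This gives (2), since $\Phi(\omega)=\sum_if_id_i=\sum_\pi\mu_\pi\sum_{i\in\pi}d_i$.

For (3), let $a_\pi=a_j$ when $\pi$ ends at $j$. The masses $a_\pi\mu_\pi$ route $\omega'$. By Jensen's inequality, their loads $f'$ satisfy
$$x_i(f_i')^{1-p}=x_if_i^{1-p}\Bigl(\sum_{\pi\ni i}\frac{\mu_\pi}{f_i}a_\pi\Bigr)^{1-p}\ge d_i\sum_{\pi\ni i}\mu_\pi a_\pi^{1-p}.$$
Summing over the relevant jobs $i$ gives (3). ∎

Every demand gives a constraint on every policy.

**Lemma 2.** *Let $U(t)$ be the set of unfinished jobs under any policy. The ready jobs at time $t$ have total load at most $\omega(U(t))$, and*
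$$\Phi(\omega)\le\int_0^\infty\omega(U(t))^{1-p}\,dt.$$

*Proof.* A chain contains at most one ready job, and if it contains one, it ends at an unfinished job. This proves the first claim. Hölder's inequality now gives
$$\sum_j\theta_j(t)^pf_j^{1-p}\le\omega(U(t))^{1-p}.$$
Integrate over $t$, using $\int\theta_j(t)^p\,dt=x_j$. ∎

Every demand also gives a policy. The policy $\mathrm{PROP}(\omega)$ divides all servers among the ready jobs in proportion to their loads. Irrelevant jobs are run at the end.

**Lemma 3.** *Under $\mathrm{PROP}(\omega)$, every relevant job has*
$$T_j\le\int_0^{L_j}\Omega(\tau)^p\,d\tau.$$

*Proof.* Let $F$ be the current total load of the ready jobs, and define a virtual clock $\tau$ by $dt=F^p\,d\tau$. A ready job runs at rate $(f_j/F)^p$ in real time, and so at rate $f_j^p$ in virtual time. It therefore finishes $d_j$ virtual time units after it becomes ready. By induction along $\prec$, it finishes at virtual time $L_j$. Lemma 2 then gives $F\le\Omega(\tau)$. ∎

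Suppose one job $z$ follows all the others, and put a unit demand on $z$ alone. By Lemma 2, every policy has makespan at least $\Phi(\omega)=L_z$. By Lemma 3, $\mathrm{PROP}(\omega)$ attains this value. We thus recover the known solution for makespan [15, 16]. If the other jobs are independent, their loads are proportional to $x_j^{1/p}$, which is heLRPT.

**Lemma 4.** *Let $\beta=1+\varepsilon$. Given a rational demand, in polynomial time one can compute every $L_j$ within a factor $\beta$. One can also compute a policy, with its completion order, that satisfies the bound of Lemma 3 within a factor $\beta^2$.*

*Proof.* See Appendix A. ∎

## 3 Minimizing Total Flow Time

It remains to choose the demand. We first find the right demand for a given completion order. We then find a good order, and show that doing better is hard.

### 3.1 Overview of Our Results

For a completion order $\sigma$, let $W_k=w_{\sigma(1)}+\dots+w_{\sigma(k)}$ be the weight of the last $k$ jobs. Define the demand $\omega^\sigma$ by
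$$\omega^\sigma_{\sigma(k)}=W_k^c-W_{k-1}^c.$$

**Theorem 1 (Optimal Total Flow Time).** *Every policy with completion order $\sigma$ has total flow time at least $\Phi(\omega^\sigma)$. For every permutation $\sigma$, the policy $\mathrm{PROP}(\omega^\sigma)$ has total flow time at most $\Phi(\omega^\sigma)$. Hence*
$$T^*=\min_\sigma\Phi(\omega^\sigma).$$

For independent jobs of unit weight, the loads equal the demands $k^c-(k-1)^c$. The best order is then shortest job first, and we recover heSRPT and the value $H_M$ in (1).

In general we obtain an order by using the weights themselves as a demand. The policy **heDAG** has two steps:

1. Compute the completion order $\sigma$ of $\mathrm{PROP}(w)$.
2. Run $\mathrm{PROP}(\omega^\sigma)$.

For any demand $\omega$, let $V(\omega)=\int_0^\infty\Omega(\tau)^{1+p}\,d\tau$.

**Theorem 2 (Guarantee for heDAG).** *For all sizes, weights and precedence constraints,*
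$$T^{\mathrm{heDAG}}\le T^{\mathrm{PROP}(w)}\le V(w)\le\rho\,T^*.$$
*For every $\varepsilon>0$, heDAG can be implemented as a $(\rho+\varepsilon)$-approximation.*

**Theorem 3 (Matching Lower Bound).** *Suppose that for some $p\in(0,1)$ and some $\alpha<\rho(p)$ there is an $\alpha$-approximation for instances in which all sizes and weights equal 1. Then $1|\mathrm{prec}|\sum w_jC_j$ has a polynomial-time approximation with a constant factor below 2. Under the Bansal–Khot variant of the Unique Games Conjecture, this implies $\mathrm P=\mathrm{NP}$.*

Such unit instances are trivial at $p=1$, where every feasible sequence is optimal.

Our last result applies the factor $\rho$ to each job separately.

**Theorem 4 (Other Objectives).** *Let $\varepsilon>0$.*

*(i) For every randomized policy with finite expected flow times $D_j$, some deterministic policy has $T_j\le(\rho+\varepsilon)D_j$ for all $j$. This fails if $\rho+\varepsilon$ is replaced by any constant below $\rho$.*

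*(ii) Let $\|\cdot\|$ be a monotone norm with a polynomial-time oracle for values and subgradients. In polynomial time one can find a policy for which $\|(T_1,\dots,T_M)\|$ is within a factor $\rho+\varepsilon$ of optimal.*

These theorems are proven in Sections 3.2–3.5.

### 3.2 Finding the Optimal Allocation

The demand $\omega^\sigma$ is chosen so that the integral in Lemma 2 becomes the total flow time.

*Proof of Theorem 1.* Suppose $P$ has completion order $\sigma$. When $k$ jobs remain,
$$\omega^\sigma(U(t))^{1-p}=W_k=w(U(t)).$$
Lemma 2 gives $\Phi(\omega^\sigma)\le\int w(U(t))\,dt=T^P$.

For the second claim, we first show that every set $S$ of jobs satisfies
$$\omega^\sigma(S)\ge w(S)^c.\tag{4}$$
List $S$ in the order $\sigma$, and let $S_i$ be the weight of its first $i$ members. If the $i$th member is $\sigma(k)$, then $W_{k-1}\ge S_{i-1}$. Convexity gives $W_k^c-W_{k-1}^c\ge S_i^c-S_{i-1}^c$, and summing proves (4).

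Now take $L$ and $\Omega$ for the demand $\omega^\sigma$. Every job of positive weight is relevant. By Lemma 3, (4) and (2), the total flow time of $\mathrm{PROP}(\omega^\sigma)$ is at most
$$\int_0^\infty w(\{j:L_j>\tau\})\,\Omega(\tau)^p\,d\tau\le\int_0^\infty\Omega(\tau)\,d\tau=\Phi(\omega^\sigma).\qquad∎$$

### 3.3 Finding a Good Completion Order

By (3), the one routing of $w$ gives a lower bound for all completion orders at once.

*Proof of Theorem 2.* The first inequality follows from the two halves of Theorem 1.

Take $L$ and $\Omega$ for the demand $w$. Multiplying the bound of Lemma 3 by $w_j$ and summing gives $T^{\mathrm{PROP}(w)}\le V(w)$.

It remains to show that $\Phi(\omega^\sigma)\ge V(w)/\rho$ for every $\sigma$. Give job $j=\sigma(k)$ the interval $I_j=[W_{k-1},W_k)$, which has length $w_j$. If $w_j>0$, then $a_j=\omega_j^\sigma/w_j$ is the average of $cu^{c-1}$ over $I_j$. Since $(c-1)(1-p)=p$, Jensen's inequality gives
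$$w_ja_j^{1-p}\ge c^{1-p}\int_{I_j}u^p\,du.$$
By (3),
$$\Phi(\omega^\sigma)\ge c^{1-p}\sum_jL_j\int_{I_j}u^p\,du
=c^{1-p}\int_0^\infty\Bigl(\sum_{j:L_j>\tau}\int_{I_j}u^p\,du\Bigr)d\tau .$$
For each $\tau$, the intervals in the inner sum are disjoint and have total length $\Omega(\tau)$. As $u^p$ is increasing, that sum is at least
$$\int_0^{\Omega(\tau)}u^p\,du=\frac{\Omega(\tau)^{1+p}}{1+p}.$$
Hence $\Phi(\omega^\sigma)\ge V(w)/\rho$.

Finally, carry out both steps of heDAG with the policies of Lemma 4. This loses at most a factor $\beta^4$, which can be made arbitrarily close to 1. ∎

### 3.4 A Matching Lower Bound

We use two known facts about $1|\mathrm{prec}|\sum w_jC_j$.

First, call an instance *bipartite* if it consists of a set $A$ of jobs with time 1 and weight 0, and a set $B$ of jobs with time 0 and weight 1, with all precedence constraints going from $A$ to $B$. Woeginger [19] showed that an approximation factor for bipartite instances carries over to all instances, up to an arbitrarily small additive constant.

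Second, Sidney's decomposition [17], which is computable in polynomial time [13], splits an instance into blocks that some optimal schedule runs consecutively. Within a block, no subset closed under predecessors has a larger ratio of weight to time than the block itself.

It therefore suffices to beat the factor 2, by a constant, on one bipartite block with $n=|A|\ge1$ and $m=|B|\ge1$. Write $\Gamma(B')$ for the set of predecessors of $B'\subseteq B$. The block property says that
$$|\Gamma(B')|/n\ge|B'|/m.\tag{5}$$

Given an ordering of $B$ and $0<u\le1$, let $g(u)$ be the fraction of $A$ that precedes at least one of the first $\lceil um\rceil$ jobs. The best schedule with this ordering costs $nm\int_0^1g$. The function $g$ is nondecreasing, and (5) gives
$$u\le\lceil um\rceil/m\le g(u)\le1.\tag{6}$$
So every ordering costs between $nm/2$ and $nm$.

**The construction.** For a constant $\delta\in(0,1)$, let
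$$K=\max\{m,\lceil(2/\delta^2)^c\rceil\},\qquad R=\lceil Kn/(\delta m)\rceil .$$
Replace each job of $A$ by a chain of $K$ jobs. Replace each job $j\in B$ by a *group* of $R$ mutually independent jobs, each of which waits for all the chains of $\Gamma(\{j\})$. All sizes and weights are 1.

The instance has polynomial size. Since $Kn/\delta\le Rm\le2Kn/\delta$, we have
$$Kn\le\delta Rm,\qquad(Rm)^p\le\delta Kn^p.\tag{7}$$
In words, the groups hold almost all the weight, and the chains take almost all the time. Let $Z=Rm\cdot Kn^p$.

**Lemma 5.** *For every $\eta>0$ there is a $\delta$, depending only on $\eta$ and $p$, with the following property. If some ordering of $B$ costs at most $(1+\delta^2)nm/2$, then $T^*\le(1+\eta)Z/\rho$.*

*Proof.* This ordering has $g(u)\le u+\delta$ for all $u$. Indeed, if $g(u_0)>u_0+\delta$, then the interval $[u_0,u_0+\delta]$ alone contributes more than $\delta^2/2$ to $\int_0^1(g(u)-u)\,du$.

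Fix an integer $Q$. Cut the ordering after positions $\lceil km/Q\rceil$ to obtain parts $B_1,\dots,B_Q$. Let $A_k$ consist of the predecessors of $B_k$ that precede no earlier part. By (5), these sets partition $A$.

By (6) and the bound on $g$, the first $k$ parts of $A$, and likewise of $B$, make up a fraction between $k/Q$ and $k/Q+\delta$. Thus
$$|A_k|\le\gamma n,\qquad|B_k|\le\gamma m,\qquad\text{where }\gamma=1/Q+\delta.$$

If the chains of $A_k$ share their servers equally, they behave as one job of size $K|A_k|^p\le K(\gamma n)^p$. Run heSRPT on $Q$ jobs of size $K(\gamma n)^p$, with $A_k$ in the place of the job that finishes $k$th. The completion times $t_k$ sum to $K(\gamma n)^pH_Q$.

At each $t_k$, pause this schedule and run the groups of $B_k$ with equal shares. By (7), a pause lasts at most $\delta Kn^p$. So all jobs coming from $A_k$ and $B_k$ finish by time $t_k+Q\delta Kn^p$. By (7) again, there are at most $\gamma(1+\delta)Rm$ such jobs. Hence
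$$T^*\le(1+\delta)\,\gamma\,\bigl(\gamma^pH_Q+Q^2\delta\bigr)\,Z.$$
As $\delta\to0$, the coefficient of $Z$ tends to $H_Q/Q^{1+p}$. By (1), this tends to $1/\rho$ as $Q\to\infty$. Choose $Q$ large and then $\delta$ small. ∎

**Lemma 6.** *Let $0<\eta<1$, and suppose $T^P<(1-\eta)^{1+p}Z$. Order $B$ by the first completion in each group under $P$. This ordering costs at most $(1-\eta^2)nm$.*

*Proof.* Let $t_0=K((1-\eta)n)^p$. Let $B'$ consist of the jobs of $B$ whose group has a completion by time $t_0$. Then $|B'|>\eta m$, since otherwise
$$T^P\ge(1-\eta)mR\,t_0=(1-\eta)^{1+p}Z.$$

Any $h$ of the chains are served at total rate at most $h^{1-p}$, so finishing them takes time at least $Kh^p$. The chains of $\Gamma(B')$ are finished by time $t_0$, and hence $|\Gamma(B')|\le(1-\eta)n$.

The ordering begins with $B'$, so $g\le1-\eta$ on $(0,\eta]$. Therefore $\int_0^1g\le1-\eta^2$. ∎

*Proof of Theorem 3.* Choose $\eta\in(0,1)$ with $\alpha(1+\eta)/\rho<(1-\eta)^{1+p}$, and take $\delta$ from Lemma 5. Run the $\alpha$-approximation on the constructed instance, and order $B$ as in Lemma 6.

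If the optimum of the block exceeds $(1+\delta^2)nm/2$, then every ordering is within a factor $2/(1+\delta^2)$ of it. Otherwise Lemmas 5 and 6 apply, and our ordering is within a factor $2(1-\eta^2)$. Both constants are below 2.

The last sentence of the theorem follows from [1], which shows under that conjecture that every constant factor below 2 is NP-hard. ∎

### 3.5 Other Objectives

Fix target flow times $D_1,\dots,D_M>0$. We will either meet all targets within a factor close to $\rho$, or separate them from every policy by a linear inequality.

For a demand $\omega$, let $\Omega_D(t)=\omega(\{j:D_j>t\})$. Define
$$\Psi(\omega)=\int_0^\infty\Omega_D(t)^{1-p}\,dt,\qquad
\Lambda_j=\int_0^{D_j}\Omega_D(t)^{-p}\,dt,\qquad r_j=\frac{L_j}{\Lambda_j},$$
where the last two are defined on the support of $\omega$. The function $\Psi$ is concave and nondecreasing, and $\partial\Psi/\partial\omega_j=(1-p)\Lambda_j$. One can read $\Lambda_j$ as the target of job $j$ on the virtual clock, so that $r_j$ measures its lateness.

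**Lemma 7.** *Let $\lambda>0$ and $\beta>1$.*

*(a) If $r_j\le\lambda$ on the support of $\omega$, then $\int_0^{L_j}\Omega(\tau)^p\,d\tau\le\lambda D_j$ on the support.*

*(b) If $r_j\ge\lambda$ on the support of $\omega$, then every policy has $\sum_j\omega_jT_j\ge(\lambda/\rho)\sum_j\omega_jD_j$.*

*(c) The quantity $\Phi-\lambda\Psi$ does not decrease if we multiply one $\omega_j$ by $\beta$ when $r_j\ge\beta\lambda$, or divide it by $\beta$ when $r_j\le\lambda/\beta$.*

*Proof.* Substitute $\tau(t)=\lambda\int_0^t\Omega_D^{-p}$, for $t$ up to the largest target on the support. For $j$ in the support, $\lambda\Lambda_j>\tau(t)$ holds exactly when $D_j>t$.

In case (a), $\Omega(\tau(t))\le\Omega_D(t)$ and $L_j\le\tau(D_j)$. The integral is thus at most $\int_0^{D_j}\Omega_D^p\cdot\lambda\Omega_D^{-p}\,dt=\lambda D_j$.

In case (b), $\Omega(\tau(t))\ge\Omega_D(t)$. Thus $V(\omega)\ge\lambda\int\Omega_D\,dt=\lambda\sum_j\omega_jD_j$. Now apply Theorem 2 with weights $\omega$.

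For (c), multiply $\omega_j$ by $a>0$. By (2), (3) and the concavity of $\Psi$, the change in $\Phi-\lambda\Psi$ is at least
$$\omega_j\Lambda_j\bigl[(a^{1-p}-1)r_j-\lambda(1-p)(a-1)\bigr]=(1-p)\,\omega_j\Lambda_j\int_1^a(r_ju^{-p}-\lambda)\,du.$$
This is nonnegative in both stated cases. ∎

**Lemma 8.** *Let $\beta=1+\varepsilon\le2$. In time polynomial in the input (including $D$) and $1/\varepsilon$, one can find one of the following:*

- *a policy with $T_j\le\rho\beta^8D_j$ for all $j$;*
- *a demand $\omega$ such that every policy has $\sum_j\omega_jT_j\ge\beta\sum_j\omega_jD_j$.*

*Proof.* Start with $\omega=(1,\dots,1)$, and let $\Psi_0$ be the initial value of $\Psi$. Before each step, use Lemma 4 to compute estimates $z_j$ with $r_j/\rho\le z_j\le\beta r_j/\rho$.

*Phase 1.* While some $z_j>\beta^6$, multiply that $\omega_j$ by $\beta$. If no such job remains, then all $r_j\le\rho\beta^6$, and Lemmas 7(a) and 4 give the required policy.

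By Lemma 7(c), the quantity $\Phi-\rho\beta^4\Psi$ never decreases in this phase. Therefore
$$\Phi-\rho\beta^3\Psi\ \ge\ \rho\beta^3\varepsilon\,\Psi-\rho\beta^4\Psi_0.$$
Since $\Psi\ge D_j\omega_j^{1-p}$ for every $j$, the right side exceeds $MX$ after a polynomial number of steps that can be bounded in advance. If Phase 1 lasts that long, move to Phase 2.

*Phase 2.* While some $j$ in the support has $z_j<\beta^2$, divide $\omega_j$ by $\beta$ if $\omega_j>1$, and set it to zero if $\omega_j=1$. This takes at most $M$ more steps than Phase 1 did.

By Lemma 7(c), a division does not decrease $\Phi-\rho\beta^3\Psi$. Removing a unit demand does not increase $\Psi$. It decreases $\Phi$ by at most $X$, because deleting the chains of that demand lowers each load by at most 1.

So $\Phi-\rho\beta^3\Psi$ stays positive, and $\omega$ stays nonzero. At the end, $r_j\ge\rho\beta$ on the support, and Lemma 7(b) applies. ∎

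*Proof of Theorem 4.* (i) Apply the procedure of Lemma 8 to the expected flow times. The second outcome is impossible, since taking expectations would give $\sum_j\omega_jD_j\ge\beta\sum_j\omega_jD_j$. Taking $\beta$ close to 1 gives the first claim.

For the second claim, run heSRPT in a uniformly random order on $M$ independent unit jobs. Every job has expected flow time $H_M/M\sim M^p/\rho$. Every deterministic policy, however, has makespan at least $M^p$.

(ii) Rescaling a policy's allocations so that they always sum to 1 only speeds up its clock. The total service rate is then at least 1. So it suffices to compete with policies $P$ that have $x_{\min}\le T^P_j\le X$ for all $j$. Write $\mathbf T^P$ for the vector of flow times.

We run the ellipsoid method [8] in round-or-cut fashion [5] on the box $[x_{\min},2X]^M$. Let $D$ be the current center.

- If $D$ is outside the box, cut with a side of the box.
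- If Lemma 8 returns a demand, keep the points $D'$ with $\sum_j\omega_jD_j'\ge\sum_j\omega_jD_j$.
- If Lemma 8 returns a policy, record it and cut with a subgradient of the norm at $D$.

The box $\{D':\mathbf T^P\le D'\le\beta\mathbf T^P\}$ has volume at least $((\beta-1)x_{\min})^M$. After polynomially many steps, some point $D'$ of it has therefore been cut off. Only a cut of the third kind can do this, and then
$$\|D\|\le\|D'\|\le\beta\|\mathbf T^P\|.$$
So the recorded policy with the least $\|D\|$ has norm at most $\rho\beta^9\|\mathbf T^P\|$ for every $P$. Take $\beta$ close to 1. ∎

## 4 Discussion and Evaluation

### 4.1 What is heDAG Really Doing?

The policy $\mathrm{PROP}(w)$ is EQUI for dependent jobs. Each unfinished job brings its weight and lends it to the ready jobs that delay it most. Among the predecessors of one job, this favors long jobs, as heLRPT does. The second step of heDAG then shifts demand toward the jobs that finish early, as heSRPT does.

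On independent jobs of equal weight, the first step is EQUI and its order is shortest job first. So heDAG is exactly heSRPT.

More generally, suppose the instance consists of disjoint workflows, each with one final job of weight 1 and no other weights. Let $y_i$ be the optimal makespan of workflow $i$ alone, and let $\omega_i$ be the demand of its final job. Then $\Phi(\omega)=\sum_iy_i\omega_i^{1-p}$, and the first step finishes the workflows in increasing order of $y_i$. By Theorem 1, heDAG is again optimal.

Choosing targets is the hard part, since meeting feasible targets is easy. Run Phase 1 of Lemma 8 with 1 in place of $\rho$. Either it meets all targets within a factor $\beta^8$, or it reaches $\Phi>\Psi$. In the latter case, Lemma 2 shows that no policy meets them.

### 4.2 Numerical Values

The factor $\rho(p)$ increases from 1 to 2 as $p$ goes from 0 to 1. The table gives its values, rounded up. The exponents $0.69$, $0.82$ and $0.89$ are those fitted to the PARSEC benchmarks in [3].

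| $p$ | 0.3 | 0.5 | 0.69 | 0.82 | 0.89 | 0.99 |
|---|---|---|---|---|---|---|
| $\rho(p)$ | 1.013 | 1.061 | 1.176 | 1.337 | 1.483 | 1.901 |

### 4.3 Limitations

As in [3], all jobs are present at time 0, share one exponent, and can be reallocated at no cost. The virtual clock in Lemma 3 relies on these assumptions.

The reduction in Theorem 3 is unconditional, but the hardness that it yields is only as strong as the hardness of the single-machine problem. It also concerns total flow time alone. Other norms may admit better factors than Theorem 4 provides, as makespan does [15].

## 5 Conclusion

With a common speedup $k^p$, the allocations of heSRPT extend to dependent jobs by routing them through the precedence graph. The remaining difficulty is the completion order. One concave flow problem supplies an order within a factor $(1+p)(1-p)^{1-p}$ of optimal, which is the advantage of heSRPT over EQUI on many identical jobs. Improving this factor in polynomial time, for any $p$, would improve the factor 2 for single-machine scheduling with precedence constraints.

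## Appendix A: Proof of Lemma 4

Discard the irrelevant jobs. Form a network with an arc $i\to j$ whenever $i\prec j$, and an arc from a source to every job. Require net inflow $\omega_j$ at job $j$. The network is acyclic, so its flows correspond to routings, and $f_j$ is the total inflow at $j$. Thus $\Phi(\omega)$ is the value of a concave program of polynomial size.

Let $S=\sum_j\omega_j$. All loads are at most $S$, so the objective is strongly concave in the loads, with modulus $p(1-p)x_{\min}S^{-1-p}$.

The optimal loads are also bounded below. Every job $j$ equals or precedes some job $k$ with $\omega_k>0$, and (2) gives
$$\omega_kx_jf_j^{-p}\le\omega_kL_k\le\Phi(\omega)\le XS^{1-p}.$$

Both the modulus and the optimal loads are therefore at least $2^{-\mathrm{poly}}$. Solving the program to additive error $2^{-\mathrm{poly}}$ takes polynomial time [8] and yields values $\hat f_j$ within a factor $\beta$ of $f_j$. We may perturb them, within this tolerance, so that the lengths $x_j\hat f_j^{-p}$ are rational. The resulting chain lengths $\hat L_j$ are within a factor $\beta^p$ of $L_j$.

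Now share the servers in proportion to $\hat f$. As in Lemma 3, job $j$ finishes at virtual time $\hat L_j$, which determines the completion order. Apply Lemma 2 to the exact loads $f$. It shows that the ready jobs at virtual time $\tau$ have total $\hat f$-load at most
$$\beta\,\omega(\{i:\hat L_i>\tau\})\le\beta\,\Omega(\tau/\beta^p).$$
Hence
$$T_j\le\int_0^{\beta^pL_j}\beta^p\,\Omega(\tau/\beta^p)^p\,d\tau=\beta^{2p}\int_0^{L_j}\Omega(\tau)^p\,d\tau.\qquad∎$$
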